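# One ReLU Too Many: Undecidability of Singular Value Bounds for Convolution Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral norm of a linear convolution can be computed at every image size, and it has cheap upper bounds that do not depend on the image size. Robustness certificates, however, depend on the Lipschitz constant of the layer together with its activation. We show that this quantity has no exact certificate. It is undecidable whether a single layer $x\mapsto\mathrm{ReLU}(L*x)$ is 1-Lipschitz at every image size, even with no bias, a $1\times2$ filter and a fixed number of channels. Injectivity of the layer is also undecidable, and its lower Lipschitz constant cannot be approximated within any factor. We then determine what can be computed. The spectral norm gives the Lipschitz constant within a factor $\sqrt2$, and every smaller factor is NP-hard. For a fixed filter shape, a factor $1+\varepsilon$ is achievable in time $2^{O(1/\varepsilon)}$, and the power of $1/\varepsilon$ is optimal under the Exponential Time Hypothesis.

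## 1 Introduction

Bounds on the Jacobian of a layer are used to certify robustness, to control generalization, and to prove convergence of methods that apply a learned denoiser repeatedly (Ryu et al., 2019). A convolution filter is applied to images of many sizes, so one wants a bound that holds for all of them.

For the linear part of the layer this problem is well understood. Sedghi et al. (2019) computed all singular values with the Fourier transform. For an $h\times w$ filter, Singla & Feizi (2021) bounded the spectral norm by $\sqrt{hw}$ times the smallest spectral norm of four reshapings of the filter. Their bound is differentiable and independent of the image size. Araujo et al. (2021), Delattre et al. (2023) and Grishina et al. (2024) gave further bounds.

These bounds ignore the activation, and this has a cost. The map $x\mapsto(\mathrm{ReLU}(x),\mathrm{ReLU}(-x))$ is 1-Lipschitz, but its linear part has norm $\sqrt2$. Semidefinite methods recover part of such losses (Fazlyab et al., 2019; Wang et al., 2022). The natural goal is a certificate that is exact and independent of the image size, as the Fourier formula is for linear layers.

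The known obstacles concern networks of a fixed input dimension. Computing the Lipschitz constant of a two-layer network is NP-hard (Virmaux & Scaman, 2018), even for convex networks (Dewasurendra & Jayawardhana, 2026), and deeper networks are hard to approximate (Jordan & Dimakis, 2020). Puthawala et al. (2022) studied injective dense and convolutional ReLU layers, and Froese et al. (2025) proved that injectivity of a dense layer is coNP-complete. All of these decision problems can be solved by enumerating activation patterns. They leave open whether a small filter always has a finite certificate covering every image size.

We prove that it does not. Table 1 summarizes our results.

| Task, over all image sizes | Complexity | Reference |
|---|---|---|
| Lipschitz constant within $\sqrt2+\varepsilon$ | polynomial time, by the spectral norm | Theorem 4 |
| Lipschitz constant within $\sqrt2-\varepsilon$ | NP-hard | Theorem 4 |
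| Lipschitz constant within $1+\varepsilon$, fixed shape | time $2^{O(1/\varepsilon)}$, optimal power under ETH | Theorem 3 |
| Is the layer 1-Lipschitz? | **undecidable** | Theorem 1 |
| Is the layer injective? | **undecidable** | Theorem 2 |
| Lower Lipschitz constant within any factor | **uncomputable** | Theorem 2 |

*Table 1: Certifying one ReLU convolution layer. ETH is the Exponential Time Hypothesis.*

Undecidability is known in related settings. Examples are recurrent networks (Siegelmann & Sontag, 1995; Blondel et al., 2001), reachability properties of graph networks (Sälzer & Lange, 2023), injectivity of two-dimensional cellular automata (Kari, 1994), and spectral gaps of lattice Hamiltonians (Cubitt et al., 2015). Our layer is applied once, the question concerns only a norm, and the filter is one-dimensional. For one-dimensional automata over a finite alphabet, injectivity is decidable (Amoroso & Patt, 1972).

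We borrow the stack encoding of Siegelmann and Sontag. We also borrow the idea of recording a computation in a null vector of a local quadratic form (Kitaev et al., 2002; Gottesman & Irani, 2009). The new step is to make the Jacobian of one ReLU layer check such a record.

## 2 Notation

A filter $L$ of shape $c_{out}\times c_{in}\times h\times w$ consists of rational $c_{out}\times c_{in}$ matrices $L_k$, indexed by an $h\times w$ box $W$ of offsets with $0\in W$. Its bit length is $|L|$. For $n\ge\max(h,w)$, the convolution and the layer act on images indexed by *sites* $t\in\mathbb Z_n^2$:
$$(C_nx)_t=\sum_{k\in W}L_kx_{t+k},\qquad F_n(x)=\mathrm{ReLU}(C_nx).$$
Norms are Euclidean or spectral unless marked otherwise. We define
$$\|L\|=\sup_n\|C_n\|,\qquad \mathrm{Lip}(L)=\sup_{n,\;x\ne x'}\frac{\|F_n(x)-F_n(x')\|}{\|x-x'\|},$$
and we define $\mathrm{Low}(L)$ as the infimum of the same ratio.

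A *neuron* is a row of $C_n$. It is *active* at $x$ if its value is positive. An input is *regular* if no nonzero neuron vanishes there. At a regular input, the Jacobian $J(x)$ is $C_n$ with the inactive rows set to zero. Since $F_n$ is continuous and piecewise linear, $\mathrm{Lip}(L)$ is the supremum of $\|J(x)\|$ over all $n$ and all regular $x$.

Extending an image periodically from size $n$ to a multiple of $n$ preserves all these ratios. We call this *lifting*. A problem is $\Pi_1$-*complete* if it is many-one equivalent to the complement of the halting problem.

## 3 Main Results

**Theorem 1.** *There are constants $c_{in},c_{out}$ for which the following problem is $\Pi_1$-complete, and hence undecidable: given a filter $L$ of shape $c_{out}\times c_{in}\times1\times2$, is $\mathrm{Lip}(L)\le1$?*

The proof is in Appendix C. The layer is positively homogeneous, so the theorem still holds if pixel values are restricted to $[-1,1]$.

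The idea is as follows. Some input channels hold a purported run of a machine, with one step per pixel. The activation pattern records which steps are valid. We design the filter so that $\|v\|^2-\|J(x)v\|^2$ behaves like the energy of a flow along the pixels. The flow moves at no cost through valid steps and is halved at each one. Flow that leaves through an accepting state earns a small reward.

If the flow starts at the initial configuration, it costs nothing. The energy is then negative and the layer is expansive. If it starts anywhere else, a weighted Cauchy–Schwarz inequality shows that it costs more than it earns, however far away the faulty step is.

### 3.1 The smallest singular value

**Theorem 2.** *There is a fixed shape $c_{out}\times c_{in}\times1\times2$ for which the following hold.*

*(a) Deciding whether $F_n$ is injective for every $n$ is $\Pi_1$-complete.*

*(b) It is undecidable whether $\mathrm{Low}(L)>0$, even under the promise that every $F_n$ is injective.*

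The proof is in Appendix D. By (b), no algorithm that always halts can return a valid lower bound on $\mathrm{Low}(L)$ that is positive whenever $\mathrm{Low}(L)$ is.

### 3.2 Tightness analysis

Theorem 1 concerns an exact threshold. This is unavoidable, because $\mathrm{Lip}(L)$ can be approximated. Let $\Lambda_m$ be the Lipschitz constant of the unpadded layer with $mh\times mw$ output pixels.

**Theorem 3.** *(a) For every filter and every $m\ge1$,*
$$\left(1-\frac{49}{m^2}\right)\mathrm{Lip}(L)\le\Lambda_m\le\mathrm{Lip}(L).$$
*Hence, for $0<\varepsilon\le1$, $\mathrm{Lip}(L)$ can be computed within a factor $1+\varepsilon$ in time $2^{O(c_{out}hw/\varepsilon)}\mathrm{poly}(|L|)$.*

*(b) There is a fixed shape $c_{out}\times c_{in}\times3\times3$ for which, assuming ETH, no algorithm does this in time $2^{O(\varepsilon^{-\beta})}\mathrm{poly}(|L|)$ for any $\beta<1$. For the same shape, with $\varepsilon$ written in binary, distinguishing $\mathrm{Lip}(L)\ge1+\varepsilon$ from $\mathrm{Lip}(L)\le1$ is NEXP-complete.*

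The proof is in Appendix E. The last statement unconditionally rules out running time polynomial in $|L|$ and $\log(1/\varepsilon)$.

Part (a) also shows that the choice of padding does not affect $\mathrm{Lip}(L)$. A zero-padded layer is a restriction of a larger circular layer, and an unpadded layer is a restriction of a larger zero-padded one.

When the number of channels may grow, the norm of the linear part is the best efficient estimate in the worst case.

**Theorem 4.** *Every filter satisfies $\|L\|/\sqrt2\le\mathrm{Lip}(L)\le\|L\|$. For each fixed small $\varepsilon>0$, $\mathrm{Lip}(L)$ can be approximated within a factor $\sqrt2+\varepsilon$ in polynomial time. Approximating it within $\sqrt2-\varepsilon$ is NP-hard, even for $1\times1$ filters.*

The two inequalities are folklore. The hardness is a short reduction from learning halfspaces with noise. The proof is in Appendix F.

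## 4 Consequences for Certification

Spectrally constrained dense networks can approximate every 1-Lipschitz map on a compact set (Goujon, 2026; Murari et al., 2026). Exact certification of convolution layers behaves differently.

**Corollary 1.** *For the shape in Theorem 1:*

1. *Every sound system of algorithmically checkable certificates fails to certify some 1-Lipschitz layer.*
2. *Some 1-Lipschitz layer is not equal to any stride-one ReLU or MaxMin convolutional network whose filters all satisfy $\|L'\|\le1$. This allows any depth, any width and real weights.*
3. *For expansive layers, the least $n$ at which $F_n$ is expansive is not bounded by any computable function of $|L|$.*

*Proof.* By Theorem 1, the 1-Lipschitz layers are not recursively enumerable. This gives the first claim.

For the second, fix an architecture. Equality with a given layer is a statement about one finite receptive field. The condition $\|L'\|\le1$ is a semialgebraic condition on the Fourier transform of $L'$. So the existence of suitable real weights is decidable by Tarski's theorem. Enumerating architectures shows that the representable layers are recursively enumerable.

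For the third, expansiveness at a given $n$ is decidable, so a computable bound would decide the problem in Theorem 1. ∎

## 5 Conclusion

For a linear convolution, exact bounds that hold at all image sizes are available. After one ReLU, they are not. The spectral norm is an optimal efficient substitute in the worst case, and higher accuracy has an exponential price. Our constructions use many channels and inputs of unbounded precision. We have not determined the smallest number of channels for which undecidability holds.

# Appendix

## A Realizing quadratic forms with one layer

Split the input channels into *control* channels $y$ and *probe* channels $a$. Give each probe channel $i$ a finite, possibly empty, list of *gates*. A gate is a rational linear form $g$ in the control values on a window. We write $g_t(y)$ for its value on the window $t+W$.

Channel $i$ is *open* at $t$ if $g_t(y)>0$ for all its gates, and *blocked* otherwise. Put
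$$B_y(a)=\sum_{(t,i)\text{ blocked}}a_{t,i}^2 .$$
Let $q$ be a rational quadratic form in the probe values on a window, and let $Q(a)$ be its sum over all windows.

**Lemma 1.** *From these data one can compute a filter $L$ on $W$ and a rational $\kappa\in(0,1]$ such that:*

*(i) If $Q(a)+B_y(a)\ge0$ for all $n,y,a$, then $\mathrm{Lip}(L)\le1$.*

*(ii) Suppose that, for some $n$ and $y$, a nonzero $a$ vanishes on all blocked channels and satisfies $Q(a)\le-\gamma\|a\|^2$ with $\gamma>0$. Then $\mathrm{Lip}(L)^2\ge1+\kappa^2\gamma$.*

*The shape of $L$ depends only on $W$ and the numbers of channels and gates. The number $\kappa$ depends only on these and on a bound for the coefficients. If the conclusion of (ii) is weakened to $(1-\eta)(1+\kappa^2\gamma)$, the computation takes time polynomial in the data and $\log(1/\eta)$.*

*Proof.* For each gate $g$ of channel $i$, take the two forms
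$$\ell_t(y,a)=g_t(y)\pm2a_{t,i},$$
and include each $\kappa\ell$ as an output channel. We call these the gate neurons. For $v=(v^y,v^a)$ on one window, define
$$P(v)=\frac{\|v\|^2}{hw}-\kappa^2\Big(q(v^a)+\sum_g g(v^y)^2+\sum_\ell\ell(v)^2\Big).$$
Choose $\kappa$ small enough that $P$ is positive definite. Gaussian elimination writes $P=\sum_{j=1}^{hwc_{in}}\delta_j\lambda_j^2$, with rational $\delta_j>0$ and rational linear forms $\lambda_j$. Each $\delta_j$ is a sum of four rational squares. So $P$ is a sum of $4hwc_{in}$ squares of rational linear forms.

For each of these forms $\lambda$, include both $\lambda$ and $-\lambda$ as output channels. At a regular input, the pair contributes exactly $\lambda(v)^2$ to $\|J(x)v\|^2$. Every site lies in $hw$ windows. Summing over windows therefore gives, at a regular $x=(y,a)$,
$$\frac{\|v\|^2-\|J(x)v\|^2}{\kappa^2}=Q(v^a)+\sum_{t,g}g_t(v^y)^2+\sum_{(t,\ell)\text{ inactive}}\ell_t(v)^2. \tag{1}$$

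If $(t,i)$ is blocked, some gate of $i$ has $g_t(y)\le0$. At least one of its two neurons is then inactive. That neuron contributes
$$\big(g_t(v^y)\pm2v^a_{t,i}\big)^2\ \ge\ (v^a_{t,i})^2-g_t(v^y)^2. \tag{2}$$
So the right side of (1) is at least $Q(v^a)+B_y(v^a)$. This proves (i).

For (ii), all gate neurons of open channels are active at $(y,0)$. They remain active at a nearby regular input $x$. Take $v=(0,a)$. Every inactive gate neuron vanishes on $v$, so the right side of (1) equals $Q(a)$. This proves (ii).

For the polynomial-time version, skip the four squares. Replace $\delta_j$ by one rational square in $[(1-\eta)\delta_j,\delta_j]$. This does not increase $\|J(x)v\|^2$, and it decreases it by at most a factor $1-\eta$. ∎

## B Encoding computations by strict inequalities

A possibly nondeterministic multitape Turing machine can be simulated, with constant slowdown, by a machine with finite control and finitely many binary stacks. Following Siegelmann & Sontag (1995), encode a stack with bits $\beta_1,\beta_2,\dots$, read from the top, as $\sum_j(2\beta_j+1)4^{-j}$. The value is $0$ if the stack is empty. It lies in $[\frac14,\frac12)$ if the top bit is $0$, and in $[\frac34,1)$ if the top bit is $1$.

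A configuration is the vector $r=(1,\text{state number},\text{stack values})$. Pushing $\beta$ sends a stack value $s$ to $(s+2\beta+1)/4$. Popping $\beta$ sends it to $4s-2\beta-1$. Because of the constant coordinate, each instruction $\tau$ acts by a rational matrix $A_\tau$.

An instruction applies to a configuration $r$ exactly when finitely many *guards* $g(r)>0$ hold. These are rational linear forms. They compare the state with half-integers and the stack values with $\frac18$ and $\frac58$. Being in the accepting state is described by guards in the same way.

Let $r_{in}$ be the initial configuration, with the input word on the first stack. Let $\alpha=\max_\tau\|A_\tau\|_{\infty\to\infty}$.

Gates cannot test equalities, so we track configurations with error bounds. A *record* is a triple $Y=(z,e,u)$, consisting of a vector, an error bound and a scale. Define:

- $\mathrm{Init}(Y)$: $u>0$ and $\|z-ur_{in}\|_\infty<e$.
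- $\mathrm{Step}_\tau(Y,Y')$: $\|z'-A_\tau z\|_\infty+\alpha e<e'$, and $g(z)>\|g\|_1e$ for every guard $g$ of $\tau$.
- $\mathrm{Acc}(Y)$: $g(z)>\|g\|_1e$ for every guard $g$ of the accepting state.

Each condition is a finite conjunction of strict homogeneous rational linear inequalities. For a fixed machine, their number is fixed and their coefficients are bounded. The input word enters only through one coordinate of $r_{in}$.

**Lemma 2.** *The instructions $\tau_1,\dots,\tau_T$ form a run from $r_{in}$ if and only if there are records satisfying $\mathrm{Init}(Y_0)$ and $\mathrm{Step}_{\tau_j}(Y_{j-1},Y_j)$ for $1\le j\le T$. The run ends in the accepting state if and only if the records can also satisfy $\mathrm{Acc}(Y_T)$.*

*Proof.* Given the records, put $r_0=r_{in}$ and $r_j=A_{\tau_j}r_{j-1}$. The triangle inequality and induction give $\|z_j-u_0r_j\|_\infty<e_j$. Hence $g(z_j)>\|g\|_1e_j$ implies $g(r_j)>0$, so every required guard holds.

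Conversely, given a run, take $z_j=r_j$, $u_j=1$ and $e_j=\eta(\alpha+1)^j$, with $\eta>0$ small enough for the finitely many guards. ∎

## C Proof of Theorem 1

For each $n$, we can decide whether $F_n$ is 1-Lipschitz. We enumerate activation patterns, test their feasibility by linear programming, and test each Jacobian. So the problem is in $\Pi_1$.

For hardness, fix a universal machine that accepts exactly when the simulated computation halts, and fix an input word. A $1\times2$ filter acts on each image row separately. All the forms below are sums over rows, so we work on the cycle $\mathbb Z_n$ with windows $(t,t+1)$.

**Channels.** Let $\Sigma$ consist of the instructions and two further symbols, $\mathsf{init}$ and $\mathsf{acc}$. Put $N=|\Sigma|$. The controls at site $t$ are a record $Y_t$ and numbers $s_{t,\tau}$ for $\tau\in\Sigma$. There is one probe channel for each $\tau\in\Sigma$.

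Channel $\tau$ is open at $t$ when $s_{t,\tau}>s_{t,\tau'}$ for all $\tau'\neq\tau$ and, in addition,
$$\begin{cases}\mathrm{Init}(Y_{t+1})&\text{if }\tau=\mathsf{init},\\ \mathrm{Step}_\tau(Y_t,Y_{t+1})&\text{if $\tau$ is an instruction},\\ \mathrm{Acc}(Y_t)&\text{if }\tau=\mathsf{acc}.\end{cases}$$
At most one channel is open at each site. If there is one, we call it the *label* $\tau_t$.

By Lemma 2, consecutive labels $\mathsf{init},\tau_1,\dots,\tau_T$, with all $\tau_j$ instructions, describe a run. If the next label is $\mathsf{acc}$, the run is accepting. Conversely, every finite run arises in this way when $n$ is large.

**The quadratic form.** Put
$$d_t(a)=\sum_{\tau\ne\mathsf{init}}a_{t+1,\tau}-\frac12\sum_{\tau\ne\mathsf{acc}}a_{t,\tau},\qquad Q(a)=\|d(a)\|^2-\frac1{5N}\sum_ta_{t,\mathsf{acc}}^2 .$$
Let $L$ be the filter from Lemma 1. Its shape does not depend on the input word.

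**If the machine accepts, then $\mathrm{Lip}(L)>1$.** Place the labels $\mathsf{init},\tau_1,\dots,\tau_T,\mathsf{acc}$ at sites $0,\dots,T+1$. Put $a_{t,\tau_t}=2^{-t}$ at these sites, and let all other probe values be zero. Then $d(a)=0$, so $Q(a)<0$. Lemma 1(ii) applies.

**If the machine does not accept, then $\mathrm{Lip}(L)\le1$.** Fix any $n,y,a$, and write $\mathcal E_y(a)=\|d(a)\|^2+B_y(a)$. Let $b_t=a_{t,\tau_t}$ at labelled sites, and let $b_t=0$ elsewhere. Removing the blocked terms from $d_t$ leaves
$$\bar d_t=\mathbf 1[\tau_{t+1}\ne\mathsf{init}]\,b_{t+1}-\tfrac12\,\mathbf 1[\tau_t\ne\mathsf{acc}]\,b_t .$$
Cauchy–Schwarz gives $\|d-\bar d\|\le\frac32\sqrt{NB_y(a)}$. Therefore
$$\|\bar d\|^2\le\big(1+\tfrac94N\big)\mathcal E_y(a)\le3N\,\mathcal E_y(a). \tag{3}$$

Let $t$ have label $\mathsf{acc}$. Let $s<t$ be the last earlier site that is not labelled by an instruction. Such a site exists with $s\ge t-n$.

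The label of $s$ is not $\mathsf{init}$, since there is no accepting run. So $s$ is unlabelled or has label $\mathsf{acc}$. In both cases $\bar d_s=b_{s+1}$. For $s<j<t$ we have $\bar d_j=b_{j+1}-\frac12b_j$. It follows that
$$b_t=\sum_{j=s}^{t-1}2^{-(t-1-j)}\bar d_j,\qquad\text{and so}\qquad b_t^2\le\frac43\sum_{j=s}^{t-1}\bar d_j^{\,2}.$$

The intervals $[s,t-1]$ belonging to different sites labelled $\mathsf{acc}$ are disjoint on the cycle. By (3), these sites contribute at most $4N\mathcal E_y(a)$ to $\sum_ta_{t,\mathsf{acc}}^2$. At all other sites the channel $\mathsf{acc}$ is blocked, so they contribute at most $B_y(a)$.

The total is at most $5N\mathcal E_y(a)$. Hence $Q(a)+B_y(a)\ge0$, and Lemma 1(i) applies.

Thus $\mathrm{Lip}(L)\le1$ exactly when the simulated computation does not halt. ∎

## D Proof of Theorem 2

Keep the channels, gates and notation of Appendix C. Now use the following output channels:

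- the pair $\pm d_t(a)$;
- the pair $\pm y_{t,j}$ for each control channel $j$;
- the pair $-g_t(y)\pm2a_{t,i}$ for each gate $g$ of each channel $i$.

**Two estimates.** Let $v=x-x'$, and let $y$ be the control part of the midpoint of $x$ and $x'$. If a neuron $\ell$ is nonnegative at the midpoint, then
$$|\mathrm{ReLU}(\ell(x))-\mathrm{ReLU}(\ell(x'))|\ge\tfrac12|\ell(v)|$$
(compare Freeman & Haider, 2025). This applies to a neuron in every pair of the first two kinds. It also applies to a gate neuron of every blocked channel. Using (2) and $\sum_{t,g}g_t(v^y)^2=O(\|v^y\|^2)$, we obtain a constant $c>0$, independent of $n$, such that
$$\|F_n(x)-F_n(x')\|^2\ge c\big(\|v^y\|^2+\mathcal E_y(v^a)\big). \tag{4}$$

Conversely, suppose that $a$ vanishes on the channels blocked for $y$. The gate neurons of open channels are strictly negative at $(y,0)$, and the other gate neurons do not change in the direction $(0,a)$. So, for small $\eta>0$,
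$$\|F_n(y,\eta a)-F_n(y,0)\|=\eta\|d(a)\|. \tag{5}$$

**(a)** Injectivity for a given $n$ is decidable by linear programming over pairs of activation patterns. So the problem is in $\Pi_1$.

If the machine accepts, Appendix C gives a nonzero $a$ with $d(a)=0$. By (5), some $F_n$ is not injective.

Conversely, suppose that $F_n(x)=F_n(x')$ with $x\neq x'$. By (4), $v^y=0$ and $\mathcal E_y(v^a)=0$. Form $b$ and $\bar d$ from $v^a$, in a row where $v^a\ne0$. Then $\bar d=0$, and $b_t\ne0$ for some $t$.

- If $\tau_t\ne\mathsf{init}$, then $\bar d_{t-1}=0$ forces $b_{t-1}=2b_t$ and $\tau_{t-1}\ne\mathsf{acc}$.
- If $\tau_t\ne\mathsf{acc}$, then $\bar d_t=0$ forces $b_{t+1}=b_t/2$ and $\tau_{t+1}\ne\mathsf{init}$.

Since $b$ is periodic, neither process continues forever. We therefore find consecutive labels $\mathsf{init}$, then instructions, then $\mathsf{acc}$. So the machine accepts.

**(b)** Use a deterministic universal machine with no accepting state, and omit the symbol $\mathsf{acc}$. The argument for (a) shows that every $F_n$ is injective.

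Suppose the machine runs forever. Label sites $0,\dots,T$ by $\mathsf{init}$ and its first $T$ instructions. Put $a_{t,\tau_t}=2^{-t}$ there and zero elsewhere. Then $\|a\|\ge1$ and $\|d(a)\|=2^{-T-1}$. Since $T$ is arbitrary, (5) gives $\mathrm{Low}(L)=0$.

Suppose instead that it halts after $T$ steps. Take any $n,y,a$. From a labelled site $t$, walk backwards as long as the label is an instruction.

If the walk does not end at $\mathsf{init}$, the recurrence $b_{j+1}=\frac12b_j+\bar d_j$ gives
$$|b_t|\le\sum_{k\ge0}2^{-k}|\bar d_{t-1-k}|.$$

If it ends at $\mathsf{init}$, then at most $T$ consecutive instruction labels follow that site. So there is $j\in[t,t+T]$ such that $t+1,\dots,j$ carry instructions and $j+1$ does not. Then $\bar d_j=-\frac12b_j$. Solving the recurrence backwards gives
$$|b_t|\le2^{T+1}\sum_{k=0}^T|\bar d_{t+k}|.$$

Together these bounds give $\|b\|\le K_T\|\bar d\|$, with $K_T$ independent of $n$. Now $\|a\|^2=\|b\|^2+B_y(a)$, so (3) and (4) imply $\mathrm{Low}(L)>0$.

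Finally, we obtain one shape for both parts by using one machine whose first input bit selects between the two behaviors. In case (b) we keep the channel $\mathsf{acc}$ but give it the gate $0$, so it is always blocked. ∎

## E Proof of Theorem 3

### E.1 The upper bound

We use a standard localization by smooth windows. Write $\Lambda=\mathrm{Lip}(L)$, which is finite. An unpadded layer is a restriction of a large circular layer, so $\Lambda_m\le\Lambda$.

Let $J=J(x)$ at a regular input. By lifting, we may assume $n\ge(m+1)\max(h,w)$. Choose real unit vectors with $\langle u,Jv\rangle=\|J\|$, and put
$$c_k=\sum_t\langle u_t,J_{t,t+k}v_{t+k}\rangle,\qquad\psi(\theta)=\sum_{k\in W}c_k\cos(\theta\cdot k).$$

Suppose that the coordinates of $\theta$ are rational multiples of $2\pi$. Lift $x,u,v$ to a torus on which $e^{i\theta\cdot t}$ is defined, and multiply $u_t$ and $v_t$ by $e^{i\theta\cdot t}$. This shows that $|\psi(\theta)|\le\Lambda$. By continuity, the bound holds for all $\theta$.

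Bernstein's inequality says that an exponential sum bounded by $\Lambda$, with frequencies in $[-\omega,\omega]$, has second derivative at most $\omega^2\Lambda$ in absolute value. Apply it to the even function $s\mapsto\psi(s\theta)$, with $\omega=h|\theta_1|+w|\theta_2|$. We get
$$\psi(\theta)\ge\|J\|-\Lambda\,(h^2\theta_1^2+w^2\theta_2^2). \tag{6}$$

Let $\varphi$ be the unit vector supported on $\{1,\dots,mh\}\times\{1,\dots,mw\}$ and proportional there to
$$\sin\frac{\pi t_1}{mh+1}\,\sin\frac{\pi t_2}{mw+1}.$$
Let $\mu$ be the probability measure on $[-\pi,\pi]^2$ with density proportional to $|\hat\varphi|^2$. Then
$$\int\cos(\theta\cdot k)\,d\mu=\sum_t\varphi(t)\varphi(t+k),\qquad\text{and in particular}\qquad\int\cos\theta_1\,d\mu=\cos\frac{\pi}{mh+1}.$$
Since $\theta_1^2\le\frac{\pi^2}2(1-\cos\theta_1)$, we have $\int h^2\theta_1^2\,d\mu\le\pi^4/(4m^2)$. The same bound holds for $w^2\theta_2^2$.

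Let $\varphi_s$ denote multiplication by the translate of $\varphi$ by $s$. The rows of $J$ in the support of $\varphi_s$ form a Jacobian of the unpadded layer. Therefore
$$\int\psi\,d\mu=\sum_s\langle\varphi_su,J\varphi_sv\rangle\le\Lambda_m\sum_s\|\varphi_su\|\,\|\varphi_sv\|\le\Lambda_m .$$
With (6), this gives $\|J\|\le\Lambda_m+\pi^4\Lambda/(2m^2)$. Take the supremum over $J$ and use $\pi^4/2<49$.

For the algorithm, take $m=\lceil14/\sqrt\varepsilon\rceil$. Enumerate the $2^{c_{out}m^2hw}$ activation patterns. Test each by linear programming, and approximate the norms of the feasible Jacobians. Guessing a single pattern, and checking that its Jacobian has norm above $1$, places the problem of part (b) in NEXP.

### E.2 The lower bound

Fix a nondeterministic machine, and add an idle instruction that is always applicable and changes nothing. Given an input word and an integer $R\ge3$, we construct a filter of fixed shape, in time polynomial in the word length and $\log R$, such that:

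- if there is no accepting run, then $\mathrm{Lip}(L)\le1$;
- if there is an accepting run of at most $R^2$ steps, then $\mathrm{Lip}(L)\ge1+c/(R\log R)^2$.

Here $c>0$ depends only on the machine.

**Legal sites.** Put $T=2R$. The controls at a site are two records $Y,Y'$, two flags $f,f'$, and two pairs $(\xi,\nu)$ and $(\xi',\nu')$. Write $Y\to\tilde Y$ if $\mathrm{Step}_\tau(Y,\tilde Y)$ holds for some $\tau$. Call the site $(i,j)$ *legal* if the following hold.

1. The flags $f_{i,j}$ and $f_{i+1,j}$ are nonzero and have the same sign. The same is true of $f'_{i,j}$ and $f'_{i,j+1}$.
2. We have $\xi_{i,j}<\nu_{i,j}<2\xi_{i,j}$. If $f_{i,j}<0$, then $\xi_{i,j}>(1+1/T)\xi_{i,j-1}$ and $\nu_{i,j}<\nu_{i,j-1}$. The same conditions hold for $\xi',\nu',f'$, with the neighbor $(i-1,j)$.
3. If $f_{i,j}>0$ and $f'_{i,j}>0$, then $\mathrm{Init}(Y_{i,j})$. If $f_{i,j}>0$ and $f'_{i,j}<0$, then $Y'_{i-1,j}\to Y_{i,j}$.
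4. If $f_{i,j}<0$, then $Y_{i,j-1}\to Y_{i,j}$ and $Y'_{i,j}\to Y'_{i,j-1}$.
5. If $f_{i,j+1}\ge0$, then $Y_{i,j}\to Y'_{i,j}$.
6. If $f_{i,j}>0$ and $f'_{i+1,j}\ge0$, then $\mathrm{Acc}(Y'_{i,j})$.

Because of condition 1, legality can be written using only "and", "or" and strict homogeneous inequalities on a $3\times3$ window. So it is a disjunction of a fixed number $N$ of conjunctions of such inequalities.

Suppose that a square of side at least $2T+1$ is entirely legal. In it, the sign of $f$ is constant on columns and the sign of $f'$ is constant on rows. The ratio $\nu/\xi$ lies in $(1,2)$, and it falls by a factor greater than $1+1/T$ on entering a column with $f<0$. Since $(1+1/T)^T\ge2$, the square contains two columns with $f>0$. Likewise it contains two rows with $f'>0$.

Take two successive such columns and two successive such rows. Consider the rectangle between them, including the first of each and excluding the second. Traverse each row to the right through the records $Y$, return through the records $Y'$, and then move down. Conditions 3–6 give a chain from $\mathrm{Init}$ to $\mathrm{Acc}$. By Lemma 2, the machine accepts.

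Conversely, an accepting run of at most $R^2$ steps gives an entirely legal $R\times R$ torus. Make $f$ positive in one column and $f'$ positive in one row, and make them negative elsewhere. Pad the run with idle steps and lay it along the path just described.

For condition 2, number the columns from the one with $f>0$. Take $\xi_{i,j}=\lambda^j$, with $\lambda$ slightly above $1+1/T$ and $\lambda^R<1.7$. Take $\nu_{i,j}$ strictly decreasing in $j$ within $(1.8,1.9)$. Treat $\xi',\nu'$ in the same way.

**The quadratic form.** Use one ungated probe channel $p$, and probe channels $a_1,\dots,a_N$ gated by the $N$ conjunctions. Let $M$ be the least power of two with $M\ge2T+1$. Put $\gamma=1/\big(3(N+1)M^2\log_2^2M\big)$ and
$$Q(p,a)=\mathcal D(p)+\sum_t\Big(p_t-\sum_ia_{t,i}\Big)^2-\gamma\|p\|^2 .$$
Here $\mathcal D(p)$ is the sum of $(p_t-p_{t'})^2$ over the edges of the grid.

On an entirely legal torus, take $p=1$ and set one open channel $a_{t,i}$ to $1$ at each site. Then $Q=-\frac\gamma2\|(p,a)\|^2$. The polynomial-time form of Lemma 1(ii), with $\eta=\kappa^2\gamma/8$, gives $\mathrm{Lip}(L)^2\ge1+\kappa^2\gamma/4$. All coefficients are bounded, so $\kappa$ is a constant. This is the claimed gap.

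Now suppose there is no accepting run. By lifting, assume that $M$ divides $n$, and partition the torus into $M\times M$ squares. Each square $S$ contains an illegal site $t_0$. All channels $a_i$ are blocked there, so
$$p_{t_0}^2\le(N+1)\Big[\Big(p_{t_0}-\sum_ia_{t_0,i}\Big)^2+\sum_ia_{t_0,i}^2\Big]. \tag{7}$$

Write $p_S$ for the mean of $p$ on $S$, and $\mathcal D_S$ for the part of $\mathcal D$ inside $S$. On any square of side $m$, the Poincaré inequality bounds the sum of squared deviations from the mean by $m^2/4$ times the edge sum. Hence the means on a dyadic subsquare of $S$ and on one of its quarters differ by at most $\sqrt{\mathcal D_S}$. Descending to $t_0$ gives $|p_S-p_{t_0}|\le\sqrt{\mathcal D_S}\,\log_2M$. Therefore
$$\sum_{t\in S}p_t^2\le M^2p_S^2+\frac{M^2}4\mathcal D_S\le2M^2p_{t_0}^2+3M^2(\log_2M)^2\,\mathcal D_S .$$
Sum over the squares and use (7). This gives $Q+B_y\ge0$, so $\mathrm{Lip}(L)\le1$ by Lemma 1(i).

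**Conclusion.** Applying the construction to a machine for a NEXP-complete language, with $R$ exponential in a polynomial of the input length, proves NEXP-hardness.

For the ETH bound we use two known facts. Satisfiability of formulas of bit length $\ell$ is in nondeterministic multitape time $\ell\,\mathrm{polylog}\,\ell$ (Schnorr, 1978). Under ETH and the sparsification lemma, it is not in deterministic time $2^{O(\ell^{\beta'})}$ for any $\beta'<1$ (Impagliazzo et al., 2001).

Take $R^2=\ell\,\mathrm{polylog}\,\ell$. The gap is then $1/(\ell\,\mathrm{polylog}\,\ell)$, and an algorithm with exponent $\beta<1$ would contradict ETH. Padding the filters with zeros gives one shape for both reductions. ∎

## F Proof of Theorem 4

ReLU is 1-Lipschitz, so $\mathrm{Lip}(L)\le\|L\|$. At a regular input,
$$J(x)^{\mathsf T}J(x)+J(-x)^{\mathsf T}J(-x)=C_n^{\mathsf T}C_n,$$
which gives the lower bound.

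By Sedghi et al. (2019), $\|L\|=\max_\theta\|\sum_kL_ke^{i\theta\cdot k}\|$. By Bernstein's inequality, a grid of $O(h/\varepsilon)\times O(w/\varepsilon)$ frequencies determines this maximum within a factor $1+\varepsilon$. This gives the algorithm.

For hardness, consider points $p_1,\dots,p_N\in\{-1,1\}^d$ with labels $\sigma_j\in\{-1,1\}$. Let $\mathrm{OPT}$ be the largest number of them classified correctly by an affine halfspace. Guruswami & Raghavendra (2009) proved that, for every $\delta>0$, it is NP-hard to distinguish $\mathrm{OPT}\ge(1-\delta)N$ from $\mathrm{OPT}\le(\frac12+\delta)N$.

Take the $1\times1$ filter with input $(z,\theta,s)\in\mathbb R^{d+2}$ and the $2N$ neurons
$$\sigma_j\big(\eta(\langle p_j,z\rangle-\theta)\pm s\big).$$
At a regular input, the neuron $(j,\pm)$ is active exactly when the halfspace with normal $z$ and threshold $\theta\mp s/\eta$ classifies $p_j$ correctly. So at most $2\,\mathrm{OPT}$ neurons are active. This number is attained with $s=0$ and an optimal halfspace that has no point on its boundary.

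The $s$-column of the Jacobian has squared norm equal to the number of active neurons. The remaining columns together have norm at most $\eta\sqrt{2N(d+1)}$. Taking $\eta=\delta/(d+1)$ gives
$$\sqrt{2\,\mathrm{OPT}}\le\mathrm{Lip}(L)\le\sqrt{2\,\mathrm{OPT}}+\delta\sqrt{2N}.$$
The ratio between the two cases tends to $\sqrt2$ as $\delta\to0$. ∎
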